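\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\cY}{\mathcal Y}\newcommand{\cH}{\mathcal H}\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}\newcommand{\cL}{\mathcal L}\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cond}{cond}\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp Saturation Rates for Vector-Valued Ridge Regression\\ with General Output Kernels and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
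Vector-valued ridge regression with the kernel $k\,\mathrm{Id}$ saturates in every output dimension: it cannot exploit smoothness of the target beyond $\beta=2$. We ask whether this remains true when the output kernel and the quadratic loss can also be tuned. We give two answers. First, changing the output kernel or the matrix-monotone penalty does not remove saturation, even if the choice is made by an oracle, unless signal and noise are orthogonal. This covers reduced rank regression, trace norm penalties and output kernel learning. The exact oracle constant is given by a measured R\'enyi divergence between a signal operator and the noise covariance. Second, once the loss can be weighted, saturation becomes a finite-dimensional phenomenon. In finite dimension the qualification is generically $1+\lfloor q/s\rfloor$, where $q$ counts the noise-free output directions and $s$ is the rank of the target. In infinite dimension, ridge regression attains the minimax rate for every $\beta\ge2$, even when all directions are noisy. We determine the order of the condition number that the weight must have for this.
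\end{abstract}

\section{Introduction}

Let $X$ be a covariate and $Y$ a response in a Hilbert space $\cY$. Ridge regression estimates $F_*(x)=\E[Y\mid X=x]$ from $n$ samples by minimizing
\begin{equation}\label{eq:ridge}
\frac1n\sum_{i=1}^n\big\|W^{1/2}(y_i-F(x_i))\big\|_{\cY}^2+\|F\|_{kT}^2
\end{equation}
over the reproducing kernel Hilbert space (RKHS) with kernel $k(x,x')T$. The \emph{weight} $W$ and the \emph{output kernel} $T$ are positive operators on $\cY$, and $T$ absorbs the regularization parameter. In finite dimension, the minimizer is the posterior mean of a multi-task Gaussian process with prior covariance $kT$ and noise covariance $nW^{-1}$ \cite{bonilla,rakitsch}.

For scalar outputs the pair $(W,T)$ reduces to one number, and the method \emph{saturates}. If the eigenvalues of $k$ decay like $i^{-1/p}$, its squared error is at least of order $n^{-2/(2+p)}$ \cite{lzl}, whereas the minimax rate at smoothness $\beta>2$ is $n^{-\beta/(\beta+p)}$. Meunier, Shen, Mollenhauer, Gretton and Li \cite{msmgl} proved the same lower bound for an arbitrary $\cY$, with $W=I$ and $T=I/\lambda$. They remark that their results pass to a fixed output kernel with modified constants, and they turn to other spectral algorithms to avoid saturation.

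This raises a question with no scalar counterpart. \emph{Does ridge regression still saturate when its tuning parameter is a pair of operators?} Throughout, the error is measured in the original norm of $\cY$.

\textbf{Overview of our contributions.} We show that (i) tuning $T$ improves only the constant in the saturated rate, which we compute, and (ii) tuning $W$ as well improves the exponent, by an amount that depends on the output dimension. Neither result needs continuity of $k$, a compact input space or an embedding property.

\textbf{Saturation for general output kernels.} For $W=I$, we bound the realized error from below, uniformly over $T$ (Theorem~\ref{th:oracle}). Uniformity matters because many nonlinear estimators are ridge estimators with a response-dependent output kernel. We show that this is so for every matrix-monotone penalty (Proposition~\ref{pr:pen}). For homoscedastic noise and regular eigenvalue decay, the constant in the bound is exact.

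\textbf{Learning rates with a weighted loss.} If $W$ and $T$ do not commute, a single ridge problem can cancel its own leading bias terms. To do so it needs auxiliary output directions in which the data are nearly zero. In infinite dimension such directions always exist, since $\E\|Y\|^2<\infty$, and saturation disappears (Theorem~\ref{th:upper}). A matching lower bound shows that no choice of $(W,T)$ does better with the available dimensions and condition number (Theorem~\ref{th:lower}).

\textbf{Related Work.} The closest lower bounds are those of \cite{lzl,msmgl}. Li, Gan, Shi and Lin \cite{lgsl} obtain the exact conditional risk of scalar analytic spectral algorithms under a condition on the eigenfunctions. These works concern one deterministic regularization parameter. Vector-valued minimax rates are established in \cite{lmmg}. Solnon, Arlot and Bach \cite{sab} select a regularization matrix from data in fixed design. Solnon \cite{solnon} bounds the oracle risk over jointly diagonalizable families below the saturation threshold. Reduced rank estimators are analyzed in \cite{brogat,kostic}, and output kernel learning in \cite{dinuzzo}. We are not aware of earlier saturation results for these methods.

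We borrow several ideas. Matrix-monotone penalties come from the characterization of representer theorems by Argyriou, Micchelli and Pontil \cite{amp}. Identity \eqref{eq:var} below is a form of the variational formula of Berta, Fawzi and Tomamichel \cite{bft}. Bias reduction by combining ridge fits is classical, as Richardson extrapolation or iterated Tikhonov regularization \cite{bach,hg}. Our construction realizes it inside \eqref{eq:ridge} with a companion matrix. That device and the dimension count in our lower bound are modelled on linear systems theory \cite{kailath}.

\textbf{Structure of this paper.} Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:sat} treats the unweighted loss and Section~\ref{sec:w} the weighted loss. The proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:bg}

The space $\cY$ is real and separable, and $(x_i,y_i)_{i\le n}$ are independent copies of $(X,Y)$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, $\preceq$ for the order on self-adjoint operators, and $(a\otimes b)c=\langle b,c\rangle a$. Expectation conditional on the design $x_1,\dots,x_n$ is denoted $\E_x$.

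The scalar kernel $k$ is measurable, satisfies $k(x,x)\le\kappa^2$, and has a separable RKHS $\cH$ with feature map $\phi$. Put
\[
C=\E[\phi(X)\otimes\phi(X)],\qquad \hat C=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i),\qquad \hat C_{YX}=\frac1n\sum_iy_i\otimes\phi(x_i).
\]
Let $(\mu_j,u_j)$ and $(\hat\mu_j,\hat u_j)$ be the positive eigenvalues, in decreasing order, and orthonormal eigenvectors of $C$ and $\hat C$. With $\Delta=\|\hat C-C\|_2$, independence and Weyl's inequality give
\begin{equation}\label{eq:delta}
\E\Delta^2\le\kappa^4/n,\qquad|\hat\mu_j-\mu_j|\le\Delta,
\end{equation}
where $\hat\mu_j=0$ beyond the rank of $\hat C$. A Hilbert--Schmidt operator $G:\cH\to\cY$ represents the function $F=G\phi(\cdot)$, and $\E\|F(X)\|^2=\|GC^{1/2}\|_2^2$.

\subsection{Weighted Vector-valued Ridge Regression}

Let $T\succeq0$ be bounded, and let $W\succeq0$ be bounded and invertible, with $\cond W=\|W\|\|W^{-1}\|$. The space in \eqref{eq:ridge} consists of the functions $T^{1/2}B\phi(\cdot)$, normed by the least possible $\|B\|_2$. The minimizer $\hat G_{W,T}\phi(\cdot)$ therefore solves $TW(G\hat C-\hat C_{YX})+G=0$. Hence
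\begin{equation}\label{eq:filter}
\hat G_{W,T}=\sum_{j:\,\hat\mu_j>0}\hat\mu_j^{-1}\big(H(\hat\mu_j)\hat C_{YX}\hat u_j\big)\otimes\hat u_j,
\qquad R(t)=(I+tTW)^{-1},\quad H(t)=I-R(t).
\end{equation}
So ridge regression is a spectral algorithm with an operator-valued filter. Since $W^{1/2}(TW)W^{-1/2}\succeq0$, the inverse exists and $\|H(t)\|^2\le\cond W$. For $F_*=G_*\phi(\cdot)$, the realized error and the conditional risk are
\[
\cL(W,T)=\|(\hat G_{W,T}-G_*)C^{1/2}\|_2^2,\qquad\cR(W,T)=\E_x\cL(W,T).
\]

\subsection{Source Condition and Signal Operator}

We assume that for some $\beta\ge2$ and some nonzero Hilbert--Schmidt operator $D_\beta$ vanishing on $\ker C$,
\begin{equation}\label{src}
F_*=G_*\phi(\cdot)\ \text{ almost surely},\qquad G_*=D_\beta C^{(\beta-1)/2}.\tag{SRC}
\end{equation}
In the notation of \cite{msmgl}, this says $0\ne F_*\in[\mathcal G]^\beta$. Put $D=D_\beta C^{(\beta-2)/2}$, so that $G_*=DC^{1/2}$. The \emph{signal operator} is the trace class operator
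\[
S=DD^*\quad\text{on }\cY .
\]
The squared population bias of ordinary ridge regression in a direction $w\in\cY$ is $\lambda^2\langle w,Sw\rangle+o(\lambda^2)$ as $\lambda\to0$.

\subsection{Further Assumptions}

For some $p\in(0,1)$ we assume
\begin{equation}\label{evd}
\mu_i\asymp i^{-1/p}.\tag{EVD+}
\end{equation}
Then $\cN_l(\lambda):=\sum_i(\mu_i/(\mu_i+\lambda))^l\asymp\lambda^{-p}$ for $l=1,2$ and $\lambda\le1$. We set
\[
\theta=\frac p{2+p},\qquad h=n^{-\frac1{2+p}},\qquad v=\liminf_{\lambda\to0}\lambda^p\cN_2(\lambda)\in(0,\infty).
\]
The saturated rate is $h^2=h^{-p}/n$, and $\Delta=o_P(h)$ by \eqref{eq:delta}.

Let $\epsilon=Y-F_*(X)$ and $\Sigma(x)=\E[\epsilon\otimes\epsilon\mid X=x]$. For a trace class operator $\Sigma\succeq0$ and constants $\omega,\sigma$, we assume that almost surely
\begin{equation}\label{noise}
\Sigma\preceq\Sigma(X)\preceq\omega\Sigma,\qquad\E[\|\epsilon\|^4\mid X]\le\sigma^4.\tag{NOISE}
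\end{equation}
For example, this holds for conditional mean embeddings with a bounded output feature map, provided the conditional laws have densities between two positive constants with respect to a common probability measure. Conditions \eqref{src}, \eqref{evd} and \eqref{noise} are in force throughout.

\section{Saturation Effect for General Output Kernels and Penalties}\label{sec:sat}

In this section $W=I$. A \emph{resolution} is a finite family of mutually orthogonal projections $P_j$ on $\cY$ that sum to $I$. The output kernel $T=\sum_jP_j/\lambda_j$ runs ordinary ridge regression with parameter $\lambda_j$ on the range of $P_j$. Optimizing the $\lambda_j$ and then the resolution leads to the following quantity.

\begin{defn}[Measured R\'enyi affinity]
$Q_\theta(S,\Sigma)=\inf\sum_j(\tr P_jS)^\theta(\tr P_j\Sigma)^{1-\theta}$, where the infimum runs over all resolutions.
\end{defn}

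For operators of unit trace, $(\theta-1)^{-1}\log Q_\theta$ is the projectively measured R\'enyi divergence $D^M_\theta$ of quantum information theory \cite{bft}.

\begin{theo}[Saturation with exact constant]\label{th:oracle}
Let $0<\ell_n\le1/n$ satisfy $\log(1/\ell_n)=o(n^{\theta/2})$, and put
\[
c_*=\frac{v^{1-\theta}}{\theta^\theta(1-\theta)^{1-\theta}}\,Q_\theta(S,\Sigma).
\]
\begin{enumerate}
\item We have $c_*>0$ if and only if $S\Sigma\ne0$, and
\[
n^{\frac2{2+p}}\inf_{0\preceq T\preceq I/\ell_n}\cL(I,T)\ \ge\ c_*-o_P(1).
\]
\item If $\Sigma(X)=\Sigma$ almost surely and $\lambda^p\cN_2(\lambda)\to v$, then the left side converges to $c_*$ in probability. So does $n^{2/(2+p)}\cL(I,T_n)$ for some deterministic sequence $T_n$.
\end{enumerate}
\end{theo}

The infimum is taken after the responses are observed, so the lower bound covers every tuning rule in the stated range. That range excludes only ridge parameters below $\ell_n$, and $\ell_n$ may decay faster than every power of $n$. We do not know whether this restriction can be dropped. The lower bound of \cite{msmgl} needs only a bound on $\tr\Sigma(x)$ from below. With a free output kernel a directional condition is needed, since part 2 gives the limit zero when $S\Sigma=0$.

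\begin{rem}[The cost of the kernel $k\,\mathrm{Id}$]
If $T$ is restricted to multiples of $I$, the same proof gives the constant with $(\tr S)^\theta(\tr\Sigma)^{1-\theta}$ in place of $Q_\theta$. In the setting of part 2 with $\Sigma\neq0$, the best output kernel therefore multiplies the error by
\[
\exp\Big(-(1-\theta)\,D_\theta^M\big(S/\tr S\,\big\|\,\Sigma/\tr\Sigma\big)\Big).
\]
By the equality case of H\"older's inequality, $k\,\mathrm{Id}$ is asymptotically optimal exactly when $S$ is proportional to $\Sigma$.
\end{rem}

Call a penalty $\Omega$, with values in $[0,\infty]$ and $\Omega(0)<\infty$, \emph{matrix-monotone} if $G_1G_1^*\preceq G_2G_2^*$ implies $\Omega(G_1)\le\Omega(G_2)$. This is the condition that characterizes the multi-task representer theorem in \cite{amp}. It holds for rank constraints, for Schatten norms and quasi-norms, and for the output kernel learning penalties $\inf_T\{\|G\phi\|_{kT}^2+\mathrm{pen}(T)\}$. It is preserved under sums.

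\begin{prop}[Matrix-monotone penalties saturate]\label{pr:pen}
Let $\Omega$ be matrix-monotone. It may be nonconvex and may depend on the data. Every minimizer of
\[
\frac1n\sum_i\|y_i-G\phi(x_i)\|^2+\ell_n\|G\|_2^2+\Omega(G)
\]
equals $\hat G_{I,T}$ for some $0\preceq T\preceq I/\ell_n$. Its squared error is thus at least $(c_*-o_P(1))n^{-2/(2+p)}$.
\end{prop}

\section{Qualification and Optimal Rates for Weighted Ridge Regression}\label{sec:w}

We now allow $W\ne I$. The following example shows what changes.

\begin{ex}[One auxiliary direction]
Pad a scalar response to $(y,0)\in\R^2$. Choose $W$ so that $b_1=(2,-\eta)$ and $b_2=(-1,\eta)$ are $W$-orthonormal, and penalize $F=f_1b_1+f_2b_2$ by $\lambda\|f_1\|_\cH^2+2\lambda\|f_2\|_\cH^2$. Since $(y,0)=yb_1+yb_2$, the minimizer of \eqref{eq:ridge} is
\[
\big(2\hat f_\lambda-\hat f_{2\lambda},\ \eta(\hat f_{2\lambda}-\hat f_\lambda)\big),
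\]
where $\hat f_\lambda$ is scalar ridge regression. The bias of order $\lambda$ cancels in the first coordinate. It survives in the second, multiplied by $\eta$. A small $\eta$ has two costs: $\cond W\asymp\eta^{-2}$, and any data in the second coordinate are amplified by $1/\eta$.
\end{ex}

To exclude signal in directions with no noise, or comparatively little, we assume
\begin{equation}\label{dom}
D=\Sigma^{1/2}\tilde D\quad\text{for a Hilbert--Schmidt operator }\tilde D.\tag{DOM}
\end{equation}
In finite dimension this means $\ran S\subseteq\ran\Sigma$. In that case $\ran S=\ran G_*$ is the smallest subspace containing $F_*(X)$ almost surely.

\begin{defn}[Output qualification]
With $s=\operatorname{rank}S$ and $q=\dim\ker\Sigma$, let
\[
\rho_*=\begin{cases}1+\lfloor q/s\rfloor,&\dim\cY<\infty,\\ \infty,&\dim\cY=\infty,\end{cases}
\qquad
\psi_n(\chi)=n^{-\frac{2\rho_*}{2\rho_*+p}}+\chi^{-\frac p{2+p}}\,n^{-\frac2{2+p}} .
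\]
The first term of $\psi_n$ is read as $1/n$ when $\rho_*=\infty$.
\end{defn}

\begin{theo}[Upper learning rates]\label{th:upper}
If $\dim\cY<\infty$, assume \eqref{dom}. For every sequence $\chi_n\ge1$ there are deterministic $(W_n,T_n)$ with $\cond W_n\le\chi_n$ and
\[
\cR(W_n,T_n)=O_P\Big(n^{-\frac\beta{\beta+p}}+\psi_n(\chi_n)\Big).
\]
If $\dim\cY=\infty$, the pair can instead be drawn at random, independently of the data, from a list that depends only on $(n,\beta,p,\chi_n)$.
\end{theo}

In infinite dimension, then, no knowledge of the signal or noise directions is needed. For the converse when $\rho_*<\infty$ we use a genericity condition:
\begin{equation}\label{gen}
w_1,\dots,w_{\rho_*}\in\ran S,\quad\sum_{l=1}^{\rho_*}C^{l-1}G_*^*w_l=0\quad\Longrightarrow\quad w_1=\dots=w_{\rho_*}=0.\tag{GEN}
\end{equation}
It is automatic when $\rho_*=1$. For $s=1$ it says that the target has components in at least $\rho_*$ distinct eigenspaces of $C$. In general it says that a Gram determinant, which is a nonzero polynomial in the target, does not vanish. So it holds on an open dense set of targets with values in a given $s$-dimensional subspace.

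\begin{theo}[Lower learning rates]\label{th:lower}
Assume \eqref{dom}, and assume \eqref{gen} if $\dim\cY<\infty$. For each $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, with probability at least $1-\delta$ over the design,
\[
\cR(W,T)\ge c\,\psi_n(\cond W)\qquad\text{simultaneously for all }(W,T).
\]
\end{theo}

Theorem~\ref{th:lower} concerns one fixed target. It allows $(W,T)$ to depend on that target, on the design and on independent data. Unlike Theorem~\ref{th:oracle}, it does not cover tuning on the training responses. Comparing exponents in the two theorems answers our question.

\begin{cor}
Under the assumptions of Theorem~\ref{th:lower}, some deterministic sequence with $\cond W_n\le\chi_n$ achieves $\cR(W_n,T_n)=O_P(n^{-\beta/(\beta+p)})$ if and only if
\[
\beta\le2\rho_*\qquad\text{and}\qquad\chi_n\gtrsim n^{\frac{\beta-2}{\beta+p}} .
\]
\end{cor}

The contrast is sharpest when $\Sigma$ is injective. If $\dim\cY<\infty$, then \eqref{dom} and \eqref{gen} are automatic, and the best rate is $n^{-2/(2+p)}$ for every target satisfying \eqref{src}. If $\dim\cY=\infty$, the minimax rate is attained for every $\beta\ge2$. The weights that do this for $\beta>2$ must become polynomially ill-conditioned, so the spectral algorithms of \cite{msmgl} remain the simpler way to reach that rate.

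\begin{thebibliography}{99}\small
\bibitem{amp} A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. \emph{JMLR}, 2009. arXiv:0809.1590.
\bibitem{bach} F. Bach. On the effectiveness of Richardson extrapolation in data science. \emph{SIAM J. Math. Data Sci.}, 2021.
\bibitem{bft} M. Berta, O. Fawzi and M. Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.}, 2017. arXiv:1512.02615.
\bibitem{bonilla} E. Bonilla, K. M. Chai and C. Williams. Multi-task Gaussian process prediction. \emph{NIPS}, 2007.
\bibitem{brogat} L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu and F. d'Alch\'e-Buc. Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.
\bibitem{dinuzzo} F. Dinuzzo, C. S. Ong, P. Gehler and G. Pillonetto. Learning output kernels with block coordinate descent. \emph{ICML}, 2011.
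\bibitem{hg} M. Hanke and C. W. Groetsch. Nonstationary iterated Tikhonov regularization. \emph{J. Optim. Theory Appl.}, 1998.
\bibitem{kailath} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{kostic} V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco and M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. \emph{NeurIPS}, 2022.
\bibitem{lgsl} Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
\bibitem{lzl} Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023. arXiv:2405.09362.
\bibitem{lmmg} Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. arXiv:2312.07186.
\bibitem{lin} J. Lin, A. Rudi, L. Rosasco and V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.}, 2020.
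\bibitem{msmgl} D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
\bibitem{rakitsch} B. Rakitsch, C. Lippert, K. Borgwardt and O. Stegle. It is all in the noise: efficient multi-task Gaussian process inference with structured residuals. \emph{NIPS}, 2013.
\bibitem{solnon} M. Solnon. Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286.
\bibitem{sab} M. Solnon, S. Arlot and F. Bach. Multi-task regression using minimal penalties. \emph{JMLR}, 2012. arXiv:1107.4512.
\end{thebibliography}

\appendix
\section*{Appendices}
Appendix~\ref{app:sat} proves Theorem~\ref{th:oracle} and Proposition~\ref{pr:pen}. Appendices~\ref{app:up} and~\ref{app:low} prove Theorems~\ref{th:upper} and~\ref{th:lower}. Appendix~\ref{app:aux} contains the concentration lemma used in Appendix~\ref{app:sat}.

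\section{Saturation Effect with the Unweighted Loss}\label{app:sat}

Let $\cE:\R^n\to\cY$ have columns $\epsilon_i=y_i-F_*(x_i)$, and let $\Phi:\R^n\to\cH$ have columns $\phi(x_i)/\sqrt n$. Then $\hat C=\Phi\Phi^*$. Put $\mathbf K=\Phi^*\Phi$ and $\xi=n^{-1/2}\cE\Phi^*$, so that $\hat C_{YX}=G_*\hat C+\xi$. The error of ordinary ridge regression is
\[
E_\lambda:=(\hat G_{I,I/\lambda}-G_*)C^{1/2}=(\xi-\lambda DC^{1/2})(\hat C+\lambda)^{-1}C^{1/2}.
\]
Since $C\preceq\hat C+\Delta$,
\begin{equation}\label{eq:bias}
\lambda\|C^{1/2}(\hat C+\lambda)^{-1}C^{1/2}\|\le\lambda+\Delta .
\end{equation}
We also use, for $0<a<1$, the elementary inequality
\begin{equation}\label{eq:young}
(A+B)(A+B)^*\succeq(1-a)AA^*-a^{-1}BB^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
\textbf{The constant.} Put $\Psi(t)=t^2S+vt^{-p}\Sigma$. For $x,y\ge0$ we have $\inf_{t>0}(t^2x+t^{-p}y)=(x/\theta)^\theta(y/(1-\theta))^{1-\theta}$. Hence
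\begin{equation}\label{eq:var}
c_*=\inf\Big\{\sum_j\tr P_j\Psi(t_j):\ (P_j)\text{ a resolution},\ t_j>0\Big\}.
\end{equation}
If $S\Sigma=0$, the projection onto $\overline{\ran S}$ and its complement give $Q_\theta=0$. Conversely, given a resolution, let $P$ be the sum of those $P_j$ with $\tr P_jS\le\tr P_j\Sigma$. The sum defining $Q_\theta$ is at least $\tr PS+\tr P^\perp\Sigma$. Writing $S^{1/2}\Sigma^{1/2}=S^{1/2}P\Sigma^{1/2}+S^{1/2}P^\perp\Sigma^{1/2}$ gives
\[
\|S^{1/2}\Sigma^{1/2}\|_2^2\le(\|S\|+\|\Sigma\|)(\tr PS+\tr P^\perp\Sigma).
\]
So $Q_\theta>0$ when $S\Sigma\ne0$.

\textbf{Reduction to an operator inequality.} The error is norm-continuous in $T$. It therefore suffices to consider $T=\sum_jP_j/\lambda_j$ with a resolution $(P_j)$ and $\lambda_j\ge\ell_n$. For such $T$,
\begin{equation}\label{eq:sum}
\cL(I,T)=\sum_j\tr\big(P_jE_{\lambda_j}E_{\lambda_j}^*\big).
\end{equation}
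Fix $a\in(0,1/2)$. Call a random operator $Z\succeq0$ \emph{small} if it does not depend on $\lambda$ and $\tr Z\le c\,a^p+o_P(1)$, with $c$ independent of $a$. We claim that there is a small $Z$ such that, with probability tending to one, every $\lambda\ge\ell_n$ admits a $t>0$ with
\begin{equation}\label{eq:claim}
h^{-2}E_\lambda E_\lambda^*\succeq(1-a)^3\Psi(t)-Z .
\end{equation}
By \eqref{eq:var} and \eqref{eq:sum}, the claim gives $h^{-2}\cL(I,T)\ge(1-a)^3c_*-\tr Z$ for all admissible $T$ at once. Letting $a\to0$ proves part 1.

We prove the claim separately on three ranges of $\lambda$ and add the resulting small operators. We work on the event $\Delta\le ah/2$, whose probability tends to one.

\textbf{The range $\ell_n\le\lambda\le ah$.} By \eqref{eq:bias} and \eqref{eq:young} with parameter $1/2$,
\[
E_\lambda E_\lambda^*\succeq\frac1{2n}\cE V_\lambda\cE^*-8a^2h^2S,\qquad V_\lambda=(\mathbf K+\lambda)^{-1}\Phi^*C\Phi(\mathbf K+\lambda)^{-1}.
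\]
The matrix $V_\lambda$ may have very large eigenvalues, which obstructs concentration. We replace it by $U_\lambda=V_\lambda(I+V_\lambda)^{-1}$. This satisfies $0\preceq U_\lambda\preceq V_\lambda$ and $U_\lambda\preceq I$, so $\|U_\lambda\|_2^2\le\tr U_\lambda$.

Let $w$ lie in the spectral subspace of $\mathbf K$ for $[ah,\infty)$. Then $f=\Phi(\mathbf K+\lambda)^{-1}w$ lies in the corresponding subspace of $\hat C$. Therefore
\[
\langle w,V_\lambda w\rangle=\langle f,Cf\rangle\ge\tfrac12\langle f,\hat Cf\rangle=\tfrac12\|\mathbf K(\mathbf K+\lambda)^{-1}w\|^2\ge\tfrac18\|w\|^2 .
\]
The subspace has dimension at least $\#\{i:\mu_i\ge2ah\}$. Thus $\tr U_\lambda\ge c_1(ah)^{-p}$ for large $n$, with $c_1>0$ independent of $a$.

Next, with $J=\lambda(\mathbf K+\lambda)^{-1}$ we have $\lambda V_\lambda'=-JV_\lambda-V_\lambda J$. Since $U_\lambda'=(I+V_\lambda)^{-1}V_\lambda'(I+V_\lambda)^{-1}$,
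\[
\lambda U_\lambda'=-(I-U_\lambda)JU_\lambda-U_\lambda J(I-U_\lambda).
\]
As $\|J\|\le1$, we get $\|\lambda U'_\lambda\|_2\le2\|U_\lambda\|_2$ and $|\tr\lambda U_\lambda'|\le2\tr U_\lambda$. So $M_\lambda=U_\lambda/\tr U_\lambda$ satisfies $\|\lambda M_\lambda'\|_2\le4(\tr U_\lambda)^{-1/2}$, and
\[
\|M_{ah}\|_2+\int_{\ell_n}^{ah}\|M_\lambda'\|_2\,d\lambda\lesssim n^{-\theta/2}\big(1+\log(1/\ell_n)\big)\to0 .
\]
Lemma~\ref{lm:noise} gives $\cE M_\lambda\cE^*\succeq\Sigma-Z_1$ on the whole range, with $\tr Z_1=o_P(1)$. Hence
\[
h^{-2}E_\lambda E_\lambda^*\succeq\tfrac12c_1a^{-p}(\Sigma-Z_1)-8a^2S .
\]
For $t=(2v/c_1)^{1/p}a$, the right side equals $\Psi(t)$ minus the small operator $(t^2+8a^2)S+\frac12c_1a^{-p}Z_1$.

\textbf{Passing to the population for $\lambda\ge ah$.} Let
\[
E_\lambda^0=N_\lambda-B_\lambda,\qquad N_\lambda=\xi(C+\lambda)^{-1}C^{1/2},\qquad B_\lambda=\lambda DC(C+\lambda)^{-1}.
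\]
The resolvent identity gives
\[
E_\lambda-E_\lambda^0=(\xi-\lambda DC^{1/2})(C+\lambda)^{-1}(C-\hat C)(\hat C+\lambda)^{-1}C^{1/2}.
\]
Since $C\preceq\hat C+\lambda$, we have $\|(\hat C+\lambda)^{-1}C^{1/2}\|^2\le1/\lambda$. Thus, for all $\lambda\ge ah$,
\begin{equation}\label{eq:pop}
(E_\lambda-E_\lambda^0)(E_\lambda-E^0_\lambda)^*\preceq2\Delta^2\big[(ah)^{-2}\xi(C+ah)^{-1}\xi^*+S\big].
\end{equation}
Now $\E\tr\xi(C+ah)^{-1}\xi^*\le\sigma^2\cN_1(ah)/n=O(h^2)$, so the right side has trace $O_P(1/n)=o_P(h^2)$. By \eqref{eq:young}, it remains to prove \eqref{eq:claim} for $E_\lambda^0$ with the factor $(1-a)^2$.

Let $\Pi$ project onto the span of $u_1,\dots,u_K$, where $K$ is fixed so that $\tr D\Pi^\perp D^*\le a^4$. Put $Z_2=\sum_{i\le K}\mu_i^{-1}\xi u_i\otimes\xi u_i$, which has $\E\tr Z_2\le\sigma^2K/n$. For large $n$ and all $\lambda>0$,
\begin{equation}\label{eq:three}
N_\lambda\Pi N_\lambda^*\preceq Z_2,\qquad B_\lambda\Pi^\perp B_\lambda^*\preceq\lambda^2D\Pi^\perp D^*,\qquad B_\lambda\Pi B_\lambda^*\succeq(1-a)\min(\lambda,h/a)^2D\Pi D^* .
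\end{equation}
The last bound holds because $\lambda\mu_i/(\mu_i+\lambda)$ increases with $\lambda$ and $h/a=o(\mu_K)$.

\textbf{The range $\lambda\ge h/a$.} By \eqref{eq:young} and \eqref{eq:three},
\[
h^{-2}E_\lambda^0E_\lambda^{0*}\succeq h^{-2}E_\lambda^0\Pi E_\lambda^{0*}\succeq(1-a)^2a^{-2}D\Pi D^*-a^{-1}h^{-2}Z_2 .
\]
The operator $\Psi(1/a)-a^{-2}D\Pi D^*=a^{-2}D\Pi^\perp D^*+va^p\Sigma$ is small. So $t=1/a$ works.

\textbf{The range $\lambda=th$ with $a\le t\le1/a$.} Write $E^0_\lambda=A_1+A_2$, where $A_1=N_\lambda\Pi^\perp-B_\lambda\Pi$ and $A_2=N_\lambda\Pi-B_\lambda\Pi^\perp$. Then $A_1A_1^*+A_2A_2^*=N_\lambda N_\lambda^*+B_\lambda B_\lambda^*$. By \eqref{eq:young} and \eqref{eq:three},
\[
h^{-2}E_\lambda^0E_\lambda^{0*}\succeq(1-a)h^{-2}(N_\lambda N_\lambda^*+B_\lambda B_\lambda^*)-\frac2a\big(h^{-2}Z_2+a^{-2}D\Pi^\perp D^*\big),
\]
and the subtracted operator is small. For the bias, \eqref{eq:three} gives
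\[
h^{-2}B_\lambda B_\lambda^*\succeq(1-a)t^2S-a^{-2}D\Pi^\perp D^*.
\]
For the noise, round $t$ up to the next point $t'$ of the grid $\{a(1-a)^{-l}:l\ge0\}$. Only finitely many grid points occur. By monotonicity in $\lambda$,
\[
N_\lambda N_\lambda^*\succeq n^{-1}\cE U\cE^*,\qquad U=\Phi^*C(C+t'h)^{-2}\Phi .
\]
Here $U\preceq I$ because $\hat C\preceq C+t'h$. Moreover
\[
\tr U\ge\cN_2(t'h)-\frac{\Delta}{t'h}\cN_1(t'h)\ge(v-o_P(1))(t'h)^{-p}.
\]
Since $t'\le t/(1-a)$ and $p<1$, the right side exceeds $(1-a)v(th)^{-p}$ for all $t$ in the range, with probability tending to one. Apply Lemma~\ref{lm:noise} to the constant path $U/\tr U$ at each grid point. This gives $h^{-2}N_\lambda N_\lambda^*\succeq(1-a)vt^{-p}\Sigma-Z_3$, with one operator $Z_3\succeq0$ of trace $o_P(1)$. Adding the bounds proves \eqref{eq:claim}, and hence part 1.

\textbf{Attainment.} Assume the conditions of part 2. Fix $\varepsilon>0$ and choose $(P_j,t_j)$ with value at most $c_*+\varepsilon$ in \eqref{eq:var}. Put $T_n=\sum_jP_j/(t_jh)$, which is admissible for large $n$, and $\zeta_n=h^{-2}\sum_j\|P_jE^0_{t_jh}\|_2^2$. We have
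\[
\E E_\lambda^0E_\lambda^{0*}=B_\lambda B_\lambda^*+n^{-1}\cN_2(\lambda)\Sigma\preceq\lambda^2S+n^{-1}\cN_2(\lambda)\Sigma,
\]
so $\limsup\E\zeta_n\le c_*+\varepsilon$. By \eqref{eq:pop}, $\zeta_n=h^{-2}\cL(I,T_n)+o_P(1)$. Part 1 and $\zeta_n\ge0$ then give $\E(c_*-\zeta_n)_+\to0$. Therefore $\limsup\E|\zeta_n-c_*|\le\varepsilon$. Letting $\varepsilon\to0$ slowly with $n$ proves part 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pen}]
Let $\hat G$ be a minimizer, and let $f(G)$ denote the objective without $\Omega$. Let $\cH_n$ be the span of the $\phi(x_i)$. Composing $\hat G$ with the projection onto $\cH_n$ preserves the fitted values and does not increase $\Omega$. It strictly decreases $\|\hat G\|_2$ unless $\hat G$ vanishes on $\cH_n^\perp$. Hence $\hat G$ vanishes there, and $\cY_n=\ran\hat G$ is finite-dimensional. If $\hat G=0$, take $T=0$.

Otherwise, monotonicity of $\Omega$ shows that $\hat G$ minimizes $f$ over the operators $G:\cH_n\to\cY_n$ with $GG^*\preceq\hat G\hat G^*$. This is a finite-dimensional convex program, and $G=0$ is strictly feasible. By Lagrange duality there is $\Lambda\succeq0$ on $\cY_n$ such that $\hat G$ minimizes $f(G)+\tr(\Lambda GG^*)$ over all $G:\cH_n\to\cY_n$. Thus $\hat G=\hat G_{I,T}$, with $T=(\Lambda+\ell_n)^{-1}$ on $\cY_n$ and $T=0$ on $\cY_n^\perp$.
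\end{proof}

\section{Upper Rates for Weighted Ridge Regression}\label{app:up}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\rho=\min(\rho_*,\lceil\beta/2\rceil)$ and $b=\min(\beta,2\rho)$. We may replace $\chi_n$ by $\chi=\min(\chi_n,n)$, because $n^{-\theta}h^2=1/n$. The claimed rate is then of order $n^{-b/(b+p)}+\chi^{-\theta}h^2$.

\textbf{Splitting the output space.} We construct an orthogonal decomposition $\cY=\cY_0\oplus\cY_1\oplus\dots\oplus\cY_\rho$ such that $\cY_1,\dots,\cY_\rho$ have equal dimension, $F_*$ has no component in $\cY_0$, and the projection $P$ onto $\cY_2\oplus\dots\oplus\cY_\rho$ satisfies
\begin{equation}\label{eq:aux}
\E\|PY\|^2\le n^{-2}\E\|Y\|^2 .
\end{equation}
If $\rho=1$, take $\cY_1=\cY$. Suppose $\rho\ge2$. If $\dim\cY<\infty$, take $\cY_1=\ran S$, and place $\cY_2,\dots,\cY_\rho$ inside $\ker\Sigma$. This is possible by \eqref{dom} and $(\rho-1)s\le q$, and it gives $PY=0$ almost surely.

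If $\dim\cY=\infty$, split $\cY$ into $n^2$ orthogonal infinite-dimensional subspaces. Let $\ran P$ be one of them, divide it into $\rho-1$ infinite-dimensional parts, and set $\cY_1=\ker P$ and $\cY_0=\{0\}$. Then \eqref{eq:aux} holds for at least one of the $n^2$ choices. It also holds in expectation for a uniformly random choice, which is all that is used below.

\textbf{The weight and the output kernel.} Let $A$ be the $\rho\times\rho$ companion matrix with characteristic polynomial $\prod_{l=1}^\rho(z-l)$ and $Ae_l=e_{l+1}$ for $l<\rho$. Write $A=V\diag(1,\dots,\rho)V^{-1}$. For $\eta,\lambda\in(0,1]$ put $J=\diag(1,\eta,\dots,\eta)$. On $\cY_1\oplus\dots\oplus\cY_\rho\cong\R^\rho\otimes\cY_1$, define
\[
W=(JVV^\top J)^{-1}\otimes I,\qquad T=\lambda^{-1}JV\diag(1,\tfrac12,\dots,\tfrac1\rho)V^\top J\otimes I .
\]
On $\cY_0$, let $T=0$, and let $W$ be multiplication by one of the eigenvalues above. Then $\cond W\le c_\rho\eta^{-2}$, where $c_\rho=\cond(VV^\top)$, and $TW=\lambda^{-1}JA^{-1}J^{-1}\otimes I$ on $\cY_0^\perp$.

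Use superscripts for components in the $\cY_i$. By \eqref{eq:filter}, $\hat G^{(0)}=0$, and for $i\ge1$,
\begin{equation}\label{eq:blocks}
\hat G^{(i)}=\sum_{j,l=1}^\rho\frac{J_{ii}}{J_{jj}}\,w_{ijl}\,\hat C_{YX}^{(j)}(\hat C+l\lambda)^{-1},\qquad w_{ijl}=V_{il}(V^{-1})_{lj},\quad\sum_lw_{ijl}=\delta_{ij}.
\end{equation}
We will choose $\lambda\ge h$, so we may work on the event $\Delta\le\lambda/2$. There $C\preceq\hat C+\lambda$ and $C+\lambda\preceq2(\hat C+\lambda)$.

\textbf{Auxiliary data.} Consider the terms with $j\ge2$. Since $\|\Phi^*(\hat C+l\lambda)^{-1}C^{1/2}\|\le1$, each has squared $L_2$ norm at most a constant times $\eta^{-2}n^{-1}\sum_i\|Py_i\|^2$. The auxiliary components of the target satisfy $\E\|PF_*(X)\|^2\le\E\|PY\|^2$. By \eqref{eq:aux}, together they contribute $O_P(\eta^{-2}n^{-2})$ to the risk.

\textbf{Variance.} The noise in each term with $j=1$ contributes at most a constant times
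\[
\frac{\sigma^2}n\tr\big(C\hat C(\hat C+l\lambda)^{-2}\big)\le\frac{2\sigma^2}n\cN_1(\lambda)\lesssim\frac{\lambda^{-p}}n .
\]

\textbf{Bias.} For $j=1$ and $i\ge2$, the coefficients in \eqref{eq:blocks} sum to zero. The signal part is therefore $\eta$ times a fixed combination of ridge biases. By \eqref{eq:bias}, it contributes $O(\eta^2\lambda^2)$.

For $i=j=1$, the bias is $-G_*^{(1)}r(\hat C)C^{1/2}$, where
\[
r(t)=e_1^\top A(A+t/\lambda)^{-1}e_1=\prod_{l=1}^\rho\frac{l\lambda}{t+l\lambda}.
\]
To see the second equality, note that $e_1^\top A^me_1=0$ for $1\le m<\rho$, so $r(t)=O(t^{-\rho})$ at infinity. The polynomial $r(t)\prod_l(t+l\lambda)$ is thus constant, and $r(0)=1$ determines it.

Let $\nu=(b-1)/2$. We use the standard bounds $\|C^\nu-\hat C^\nu\|\le\Delta^\nu$ for $\nu\le1$ and $\|C^\nu-\hat C^\nu\|_2\le\nu\kappa^{2\nu-2}\Delta$ for $\nu\ge1$; see, for example, \cite{lin}. Since $\nu+\frac12\le\rho$, \eqref{src} gives
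\[
\|G_*^{(1)}r(\hat C)C^{1/2}\|_2\lesssim\|C^\nu r(\hat C)(\hat C+\lambda)^{1/2}\|\lesssim\lambda^{b/2}+\Delta^{\min(\nu,1)}\lambda^{1/2}\lesssim\lambda^{b/2}+\Delta .
\]

\textbf{Putting it together.} As $\Delta^2=O_P(1/n)$, we have shown
\[
\cR(W,T)=O_P\big(\lambda^b+\eta^2\lambda^2+\lambda^{-p}/n+\eta^{-2}n^{-2}\big).
\]
If $\chi\ge c_\rho$, take $\eta^2=c_\rho/\chi$ and $\lambda=\min\{n^{-1/(b+p)},(\chi/n)^{1/(2+p)}\}\ge h$. This gives the claimed rate. If $\chi<c_\rho$, use the construction with $\rho=1$ and $\lambda=h$, which is ordinary ridge regression. Its rate $h^2$ is then of the claimed order.
\end{proof}

\section{Lower Rates for Weighted Ridge Regression}\label{app:low}

A small risk forces the residual $R$ to be small on the signal at large eigenvalues, and the filter $H$ to be small on the noise at small eigenvalues. The resolvent identity
\begin{equation}\label{eq:res}
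\frac t{\mu-t}R(t)=\Big(H(t)+\frac t{\mu-t}\Big)R(\mu),\qquad0<t<\mu,
\end{equation}
limits how well both can hold.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\tau=2\kappa^2(\delta n)^{-1/2}$. By \eqref{eq:delta}, the event $\Delta\le\tau/2$ has probability at least $1-\delta$. We work on it and write $\cR=\cR(W,T)$. No constant below depends on $n$, $W$ or $T$. Since $\psi_n\le2h^2$, we may assume $\cR\le h^2$.

\textbf{Reduction to a sequence bound.} Let $\cA$ be the linear map from the responses in $\cY^n$ to $\hat G_{W,T}C^{1/2}$. Write $\cA[G]$ for its value at $(G\phi(x_i))_i$. By \eqref{eq:filter},
\[
\cA[G]=\sum_jH(\hat\mu_j)G\hat u_j\otimes C^{1/2}\hat u_j .
\]
The bias--variance decomposition and \eqref{noise} give $\cR\ge\|\cA[G_*]-G_*C^{1/2}\|_2^2+\mathcal V$, where
\[
\mathcal V:=\|\cA(I_n\otimes\Sigma^{1/2})\|_2^2=\frac1n\sum_{j:\,\hat\mu_j>0}\frac{\langle\hat u_j,C\hat u_j\rangle}{\hat\mu_j}\|H(\hat\mu_j)\Sigma^{1/2}\|_2^2 .
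\]
The equality follows by using the eigenvectors of $\mathbf K$ as a basis of $\R^n$. The operator norm is at most the Hilbert--Schmidt norm, so for every Hilbert--Schmidt $B:\cH\to\cY$,
\begin{equation}\label{eq:dom}
\|\cA[\Sigma^{1/2}B]\|_2^2\le\mathcal V\sum_i\|B\phi(x_i)\|^2\le n\cR\,\|B\hat C^{1/2}\|_2^2 .
\end{equation}
Taking $B=\tilde DC^{1/2}$ gives $0<\|G_*C^{1/2}\|_2^2\lesssim\cR+n\cR$. Hence
\begin{equation}\label{eq:par}
\cR\gtrsim1/n .
\end{equation}

Let $\hat\Pi$ be the spectral projection of $\hat C$ for $[\tau,\infty)$. Then
\[
\|\hat C^{1/2}\hat\Pi^\perp\|^2\le\tau,\qquad\|C^{1/2}\hat\Pi^\perp\|^2\le2\tau,\qquad\hat\Pi C\hat\Pi\succeq\tfrac12\hat C\hat\Pi .
\]
Applying \eqref{eq:dom} with $B=\tilde DC^{1/2}\hat\Pi^\perp$ gives $\|\cA[G_*\hat\Pi^\perp]\|_2^2\lesssim n\cR\tau^2\lesssim\cR$. Also $\|G_*\hat\Pi^\perp C^{1/2}\|_2^2\lesssim\tau^2\lesssim\cR$ by \eqref{eq:par}. By linearity, $\|\cA[G_*\hat\Pi]-G_*\hat\Pi C^{1/2}\|_2^2\lesssim\cR$. Put $g_j=G_*\hat u_j$. Using $\hat\Pi C\hat\Pi\succeq\frac12\hat C\hat\Pi$ in this bound and in $\mathcal V$, we conclude that
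\begin{equation}\label{eq:seq}
\sum_{j:\,\hat\mu_j\ge\tau}\Big(\hat\mu_j\|R(\hat\mu_j)g_j\|^2+\frac1n\|H(\hat\mu_j)\Sigma^{1/2}\|_2^2\Big)\lesssim\cR .
\end{equation}

\textbf{Large eigenvalues.} Let $\rho=\rho_*$ if $\dim\cY<\infty$, and $\rho=1$ otherwise. Fix $M$ with $\mu_M>\mu_{M+1}$ such that $G_*u_i\ne0$ for some $i\le M$.

If $\dim\cY<\infty$, the vectors $(\mu_i^{-l}G_*u_i)_{l=1}^\rho$, $i\ge1$, span $(\ran S)^\rho$. Indeed, a vector $(w_l)$ orthogonal to all of them satisfies $\sum_lC^{\rho-l}G_*^*w_l=0$, so it vanishes by \eqref{gen}. In this case we take $M$ so large that the first $M$ vectors already span, and define
\[
\Gamma:\R^M\to(\ran S)^\rho,\qquad(\Gamma\alpha)_l=\sum_{j\le M}\alpha_j\hat\mu_j^{-l}g_j .
\]
There is a spectral gap after $\mu_M$, and $\Delta\le\tau/2\to0$. By continuity of the functional calculus, for each fixed $m\ge0$,
\[
\sum_{j\le M}\hat\mu_j^{-m}g_j\otimes g_j\longrightarrow\sum_{i\le M}\mu_i^{-m}G_*u_i\otimes G_*u_i,
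\]
uniformly on our event. For large $n$ we thus have $\hat\mu_M\ge\mu_M/2$ and $\max_{j\le M}\|g_j\|\gtrsim1$. In finite dimension, the least eigenvalue of $\Gamma\Gamma^*$ is also bounded away from zero. Finally, \eqref{eq:seq} gives
\begin{equation}\label{eq:top}
\|R(\hat\mu_j)g_j\|\lesssim\sqrt\cR\qquad(j\le M).
\end{equation}

\textbf{Small eigenvalues.} Let $0<\gamma\le\min(1,\mu_M/4)$ be a small constant, to be fixed below. We find points $\lambda=t_1>\dots>t_\rho$ with
\begin{equation}\label{eq:nodes}
\|H(t_l)\Sigma^{1/2}\|\le\gamma,\qquad t_l\ge2t_{l+1},\qquad t_\rho\ge c_2\lambda,\qquad c_\gamma(n\cR)^{-1/p}\le\lambda\le\gamma,
\end{equation}
where $c_2>0$ does not depend on $\gamma$.

Put $m=\lceil c'n\cR\rceil$ for a large constant $c'$, and consider the index blocks $(K^{l-1}m,2K^{l-1}m]$, $l\le\rho$, for a large fixed integer $K$. Since $\cR\le h^2$, these indices have $\mu_j\gtrsim h$, while $\tau=o(h)$. For large $n$ they therefore satisfy $\hat\mu_j\ge\tau$ and $\mu_j/2\le\hat\mu_j\le2\mu_j$. By \eqref{eq:seq}, block $l$ contains an index $j$ with $\|H(\hat\mu_j)\Sigma^{1/2}\|_2^2\lesssim n\cR/m\le1/c'$. Let $t_l=\hat\mu_j$.

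By \eqref{evd}, a choice of $K$ independent of $c'$ gives the two middle inequalities in \eqref{eq:nodes}. Also $\lambda\asymp m^{-1/p}$, and $m\asymp c'n\cR\gtrsim c'$ by \eqref{eq:par}. Taking $c'$ large gives the remaining inequalities.

\textbf{The condition number.} Choose $j\le M$ with $\|g_j\|\gtrsim1$. By \eqref{dom} and \eqref{eq:nodes}, $\|H(\lambda)g_j\|\le\gamma\kappa\|\tilde D\|$. For small $\gamma$ this yields $\|R(\lambda)g_j\|\ge\|g_j\|/2$. Apply \eqref{eq:res} to $g_j$ with $t=\lambda$ and $\mu=\hat\mu_j$. The factor $\lambda/(\hat\mu_j-\lambda)$ lies in $[\lambda/\kappa^2,1]$, and $\|H(\lambda)\|^2\le\cond W$. With \eqref{eq:top} we obtain $\lambda^2\lesssim\cR\cond W$. The lower bound on $\lambda$ in \eqref{eq:nodes} gives
\begin{equation}\label{eq:cond}
\cR\gtrsim(\cond W)^{-\frac p{2+p}}\,n^{-\frac2{2+p}} .
\end{equation}
Together with \eqref{eq:par}, this proves the theorem when $\dim\cY=\infty$.

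\textbf{The dimension count.} Let $\dim\cY<\infty$. The space $\ran\Gamma^*$ has dimension $\rho s>q$. It therefore contains a unit vector $\alpha$ for which
\[
z=\sum_{j\le M}\alpha_jR(\hat\mu_j)g_j
\]
is orthogonal to $\ker\Sigma$. We have $z\in\ran\Sigma$, $\|z\|\lesssim\sqrt\cR$ and $\|\Gamma\alpha\|\gtrsim1$. For $0<t\le\mu_M/4$ define
\[
d(t)=\sum_{j\le M}\alpha_j\frac t{\hat\mu_j-t}\,g_j=\sum_{l=1}^\rho t^l(\Gamma\alpha)_l+O(t^{\rho+1}).
\]
Then $d(t)\in\ran S\subseteq\ran\Sigma$. Summing \eqref{eq:res} over $j$ gives
\[
R(t)d(t)=H(t)z+\sum_{j\le M}\alpha_j\frac t{\hat\mu_j-t}R(\hat\mu_j)g_j .
\]
For small $\gamma$, \eqref{eq:nodes} implies $\|H(t_i)y\|\le\|y\|/2$ for all $y\in\ran\Sigma$. Applying this to $z$ and to $d(t_i)$, and using \eqref{eq:top}, we get $\|d(t_i)\|\lesssim\sqrt\cR$ for $i=1,\dots,\rho$.

The points $t_i/\lambda$ lie in $[c_2,1]$ and are at least $c_2$ apart. So the Vandermonde matrix $((t_i/\lambda)^l)_{i,l=1}^\rho$ has an inverse bounded independently of $\gamma$. It follows that
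\[
\lambda^\rho\lesssim\max_{l\le\rho}\lambda^l\|(\Gamma\alpha)_l\|\lesssim\sqrt\cR+\lambda^{\rho+1},
\]
with constants independent of $\gamma$. As $\lambda\le\gamma$, the last term can be absorbed for small $\gamma$. Hence $\cR\gtrsim\lambda^{2\rho}\gtrsim(n\cR)^{-2\rho/p}$, that is, $\cR\gtrsim n^{-2\rho/(2\rho+p)}$. Combining this with \eqref{eq:cond} completes the proof.
\end{proof}

\section{Auxiliary Result}\label{app:aux}

\begin{lma}[Uniform lower bound for the noise]\label{lm:noise}
Let $(M_\lambda)_{\lambda\in I_n}$ be a continuously differentiable path of positive semidefinite $n\times n$ matrices of trace one, depending only on the design. Here $I_n$ is a compact interval and $\lambda_0\in I_n$. Suppose that, with probability tending to one,
\[
\|M_{\lambda_0}\|_2+\int_{I_n}\|M_\lambda'\|_2\,d\lambda\le\delta_n
\]
for a deterministic sequence $\delta_n\to0$. Then there are operators $Z_n\succeq0$ with $\tr Z_n=o_P(1)$ such that $\cE M_\lambda\cE^*\succeq\Sigma-Z_n$ for all $\lambda\in I_n$.
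\end{lma}

\begin{proof}
For a symmetric matrix $M$ depending only on the design, put $\Xi(M)=\cE M\cE^*-\sum_iM_{ii}\Sigma(x_i)$. Given the design, the terms of $\Xi(M)$ indexed by different unordered pairs $\{i,l\}$ are centered and uncorrelated. Thus $\E_x\|\Xi(M)\|_2^2\le2\sigma^4\|M\|_2^2$.

Let $P$ be an orthogonal projection on $\cY$ of finite rank $r$, and set
\[
\Theta(B)=B-P^\perp BP^\perp=BP+PBP^\perp.
\]
Then $\|\Theta(B)\|_1\le2\sqrt r\|B\|_2$, and $B\succeq\Theta(B)$ whenever $B\succeq0$. Since $\sum_i(M_\lambda)_{ii}\Sigma(x_i)$ lies between $\Sigma$ and $\omega\Sigma$,
\[
\cE M_\lambda\cE^*\succeq\Sigma-\omega P^\perp\Sigma P^\perp+\Theta(\Xi(M_\lambda)).
\]
By the fundamental theorem of calculus, $\Theta(\Xi(M_\lambda))\succeq-Z'$ for all $\lambda\in I_n$, where
\[
Z'=|\Theta(\Xi(M_{\lambda_0}))|+\int_{I_n}|\Theta(\Xi(M'_\lambda))|\,d\lambda
\]
and $|\cdot|$ is the operator absolute value. On the event in the hypothesis, $\E_x\tr Z'\le2\sqrt{2r}\,\sigma^2\delta_n$. Choose $P=P_n$ increasing to $I$ so slowly that $\sqrt{r_n}\,\delta_n\to0$. Since $\Sigma$ is trace class, $Z_n=Z'+\omega P_n^\perp\Sigma P_n^\perp$ has the required properties.
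\end{proof}

\end{document}
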